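# Uncertain Price Sensitivity Separates Robust from Nominal Pricing and Inventory Control in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adida and Perakis studied open-loop pricing and production in a fluid model with no backorders. They found that budgeted uncertainty in the *intercept* of a linear demand curve leaves the order of complexity unchanged. We show that this cannot be extended to the *slope*, even with two products, one shared capacity and arbitrarily small uncertainty. In an example with affine data and zero production cost, the optimal prices are nondifferentiable on a dense subset of an interval. In a fixed instance with quadratic production cost and piecewise rational data, it is undecidable whether the unique continuous optimal price exceeds 2 at a given rational time. With strictly convex costs and piecewise polynomial data, computing a price or the optimal value to a given number of binary digits is PSPACE-hard. On all these instances, the nominal problem and the problem with an uncertain intercept have closed-form solutions.

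## 1 Introduction

### 1.1 Motivation

Budgets of uncertainty are popular largely because they preserve the form of the problem they protect. Adida and Perakis [1] carried this principle to continuous time. In their model the accumulated deviation of the demand intercept up to time $t$ is limited by a function $\Gamma(t)$. With nominal revenues, the robust problem amounts to the nominal one with a lower price cap and a precomputed safety stock. They solve it exactly by adapting the algorithm of [2], which builds a policy one interval at a time.

A firm that is unsure of the intercept is usually unsure of the slope too, so it is natural to ask whether the same can be done for the slope. The problem stays convex and the uncertainty still enters linearly. We show that the answer is nevertheless negative.

The reason is that the budget acts as a time delay. When the possible demand error grows over time, the worst scenario for the stock at time $t$ spends the whole budget on $[t-\Gamma(t),t]$. If the slope is uncertain, the error is proportional to the price, so production at time $t$ depends on the price charged at time $t-\Gamma(t)$. Two products supply two delays, and the shared capacity couples them.

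### 1.2 Some Related Literature and Contributions

Budgets of uncertainty are due to Bertsimas and Sim [7], and Bertsimas and Thiele [8] applied them to inventories. Uncertain slopes are not a new modelling idea. They appear in later work of Adida and Perakis [3], which reformulates the robust problem as a fluid model similar in form to the deterministic one.

For linear fluid models the known results are positive. Pullan [17] established the existence of piecewise analytic solutions for separated continuous linear programs with piecewise analytic data and bounded feasible regions. Bertsimas, Nasrabadi and Paschalidis [6] and Ghate [12] obtained robust counterparts in the same class as the nominal problem. Ben-Gigi, Shindin and Shtern [5] recently treated budgets over time intervals for uncertain arrival rates.

The closest negative results rely on features that our model lacks. Flows over time have transit times in the nominal model, and several such problems are NP-hard [9, 14], as are versions with uncertain transit times [13]. Poss, Kurtz, Goerigk and Henke [16] prove undecidability for two-stage robust problems with integer variables and decision-dependent uncertainty sets. Our problem is single-stage and convex, its uncertainty set is fixed, and its nominal dynamics have no delay.

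We borrow several ideas. The propagation of kinks along delays is classical [4]. Subset sums are encoded in delays in [9, 14], and we use the subset-sum games of Fearnley and Jurdziński [11], which go back to Travers [18]. Undecidability for one-dimensional piecewise rational maps is due to Kurganskyy, Potapov and Sancho-Caparrini [15]. Our Lemma 4 is an order-preserving version of their result, derived from a theorem of Conway [10].

Our contributions are as follows. Each concerns open-loop policies for two products with one capacity and arbitrarily small slope uncertainty. Each holds for all three objectives considered in [1].

1. With affine data and zero production cost, both optimal prices can be nondifferentiable on a dense subset of an interval (Theorem 1). The policy then cannot be assembled from smooth arcs.
2. With quadratic production cost and piecewise rational data, comparing the continuous optimal price at a rational time with the number 2 is undecidable for a fixed instance (Theorem 2).
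3. With strictly convex costs and piecewise polynomial data, computing a price or the optimal value to $\ell$ binary digits is PSPACE-hard. Polynomial space suffices on the class of instances we use (Theorem 3).
4. For all these instances, one explicit formula solves both the nominal problem and the robust problem with an uncertain intercept. The difficulty therefore comes from the uncertain slope.

### 1.3 Structure of the Paper

Sections 2 and 3 give the notation and the model. Section 4 derives optimality conditions. Section 5 presents the affine example, Section 6 proves the two computational lower bounds, and Section 7 concludes.

## 2 Notations and Definitions

The horizon is $[0,1]$, the products are $i=1,2$, and the initial inventories are zero.

**Inputs**

- $\alpha_i(t),\beta_i(t)>0$: nominal demand at price $p$ is $\alpha_i-\beta_ip$;
- $\hat\alpha_i(t),\hat\beta_i(t)\ge0$: largest deviations of the intercept and the slope;
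- $\Gamma_i(t)$: budget of uncertainty;
- $K(t)$: shared capacity;
- $h_i(t)>0$: holding cost, with $H_i(t)=\int_t^1h_i$;
- $f(u)=cu+\gamma u^2/2$: production cost of either product, with $c\ge0$ and $0\le\gamma\le1$.

All input functions of time are Lipschitz.

**Outputs**

- $p_i(t)$, $u_i(t)$, $I_i(t)$: price, production rate and nominal inventory.

**Definitions**

Let
$$\sigma_i(t)=t-\Gamma_i(t),\qquad \tau_i(t)=\sigma_i^{-1}\big(\min\{t,\sigma_i(1)\}\big).$$
All budgets in this paper are *$\Lambda$-regular* for some $\Lambda$. This means that $\Gamma_i(0)=0$, that $1/\Lambda\le\sigma_i'\le1/2$, and that $\sigma_i'$ is $\Lambda$-Lipschitz. In particular $0<\Gamma_i'<1$, as [1] requires.

We write $|F|_\infty$ for the supremum norm and $\|F\|=|F|_\infty+\operatorname{Lip}(F)$. Then $\|FG\|\le\|F\|\,\|G\|$ and $\|F^+\|\le\|F\|$. Constants in $O(\cdot)$ depend only on $\Lambda$. The parameter $\varepsilon>0$ is *small* if it is below a threshold depending only on $\Lambda$.

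Piecewise affine, polynomial and rational functions have finitely many pieces, with rational coefficients and breakpoints.

## 3 The Nominal Problem and a Demand Uncertainty Model

The nominal problem is to maximize
$$C(p,u)=\sum_i\int_0^1\big(p_i(\alpha_i-\beta_ip_i)-f(u_i)-h_iI_i\big)\,dt,\qquad I_i(t)=\int_0^t(u_i-\alpha_i+\beta_ip_i)\,ds,$$
over measurable $p_i,u_i\ge0$ with $I_i\ge0$, $\beta_ip_i\le\alpha_i$ and $u_1+u_2\le K$.

As in [1], a *scenario* for product $i$ is a measurable function $z_i$ with $|z_i|\le1$ and $\int_0^t|z_i|\le\Gamma_i(t)$ for all $t$. Realized demand is
$$\alpha_i-\beta_ip_i+z_iw_i,\qquad\text{where } w_i=\hat\alpha_i+\hat\beta_ip_i .$$
The robust problem is
$$
\begin{aligned}
\max_{p,u\ge0}\quad & C(p,u)+\min_z\sum_i\int_0^1z_iw_i(\chi p_i+\xi H_i)\,dt\\
\text{s.t.}\quad & I_i(t)\ge\int_0^tz_iw_i\,ds\quad\text{for all } i,\ t\text{ and all scenarios } z_i,\\
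& w_i\le\alpha_i-\beta_ip_i,\qquad u_1+u_2\le K .
\end{aligned}\tag{1}
$$

The pair $(\chi,\xi)$ selects the objective:

- $(1,1)$ gives the worst realized profit [1, Section 4.1];
- $(0,1)$ gives nominal revenue minus worst realized cost [1, Section 4.2];
- $(0,0)$ gives the nominal profit [1, Section 4.4].

We fix any one of the three.

Our instances are *multiplicative*: $\hat\alpha_i=0$ and $\hat\beta_i=e$ for a small positive function $e$. The *additive version* of an instance has $\hat\alpha_i=e$ and $\hat\beta_i=0$, which is the model of [1]. The *nominal version* has $\hat\alpha_i=\hat\beta_i=0$.

## 4 Solution of the Robust Formulation

### 4.1 Sufficient Conditions for Optimality

**Lemma 1.** *Let $p_i,u_i,q_i,\eta$ be Lipschitz, let $r_i$ be a scenario, and put $M_i=q_i+H_i$. Suppose that the following hold for $i=1,2$.*

*(a) We have $p_i,u_i\ge0$ and $w_i\le\alpha_i-\beta_ip_i$. The function $w_i$ is nondecreasing and $(\chi p_i+\xi H_i)w_i$ is nonincreasing. Moreover $q_i'<h_i$ almost everywhere, $q_i(1)\ge0$, and $\int_0^1r_iw_i=\int_{\sigma_i(1)}^1w_i$.*

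*(b) $u_i=\alpha_i-\beta_ip_i+w_i-\sigma_i'\cdot(w_i\circ\sigma_i)$.*

*(c) $\alpha_i-2\beta_ip_i+\beta_iq_i=\hat\beta_i\big[M_i-M_i\circ\tau_i+q_i(1)r_i+\xi\Gamma_i'H_i\big]+\chi\Gamma_i'(\hat\alpha_i+2\hat\beta_ip_i)$.*

*(d) $q_i=f'(u_i)+\eta$.*

*(e) $\eta\ge0$, $u_1+u_2\le K$ and $\eta\,(K-u_1-u_2)=0$.*

*Then $(p,u)$ is the unique optimal policy of (1), up to null sets. Every feasible $(\bar p,\bar u)$ falls short of the optimal value by at least $\sum_i\int_0^1\beta_i(\bar p_i-p_i)^2$.*

*Proof.* We omit the index $i$. Integrating (b) gives $I(t)=\int_{\sigma(t)}^tw$. Since $w$ is nonnegative and nondecreasing, this is the largest value of $\int_0^tzw$ subject to $|z|\le1$ and $\int_0^t|z|\le\Gamma(t)$. Thus $(p,u)$ is feasible.

A nonnegative nonincreasing function $F$ is a mixture of indicators of intervals $[0,t]$, so every scenario satisfies $\int|z|F\le\int\Gamma'F$. By (a), the scenario $z=-\Gamma'$ therefore attains the minimum in the objective at $(p,u)$.

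Let $(\bar p,\bar u)$ be feasible, with associated $\bar I$ and $\bar w$. The indicator of $[\sigma(t),t]$ is a scenario, because $\sigma$ and $\Gamma$ are increasing. Hence the objective at $(\bar p,\bar u)$ is at most its value in the scenario $-\Gamma'$ plus the nonnegative terms
$$\sum_i\int_0^1(-M'(t))\Big[\bar I(t)-\int_{\sigma(t)}^t\bar w\Big]dt+\sum_iq(1)\Big[\bar I(1)-\int_0^1r\bar w\Big]+\int_0^1\eta\,(K-\bar u_1-\bar u_2).\tag{2}$$
This upper bound is exact at $(p,u)$.

For $s\le t\le1$, the condition $\sigma(t)\le s$ is equivalent to $t\le\tau(s)$. Fubini's theorem and integration by parts therefore turn the upper bound into $\int\eta K$ plus
$$\sum_i\int_0^1\Big\{(\bar p-q)(\alpha-\beta\bar p)+(q-\eta)\bar u-f(\bar u)-\bar w\big[M-M\circ\tau+q(1)r+\Gamma'(\chi\bar p+\xi H)\big]\Big\}dt .$$
The integrand is a separable concave quadratic in $(\bar p,\bar u)$, and its coefficient of $\bar p^2$ is at most $-\beta$. By (c) and (d) it is stationary at $(p,u)$. This proves optimality and the bound on the shortfall.

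If $(\bar p,\bar u)$ is also optimal, then $\bar p=p$ almost everywhere and (2) vanishes. Since $M'<0$ almost everywhere, we get $\bar I=I$, and so $\bar u=u$ almost everywhere. □

From now on, "the optimal policy" means this continuous representative.

**Remark.** The safety stock in [1] is computed at time $t$ from the budget constraint at $t$ alone. The feasibility argument above uses only that constraint, so our results also hold under this convention.

### 4.2 The Nominal and Additive Versions

**Proposition 1.** *Suppose $\hat\beta_i=0$. Put $v_i=\alpha_i-c\beta_i+(2+\chi\Gamma_i')\hat\alpha_i-2\sigma_i'\cdot(\hat\alpha_i\circ\sigma_i)$ and*
$$
\begin{gathered}
\eta=\frac{\big(\sum_i v_i/(2+\gamma\beta_i)-K\big)^+}{\sum_i\beta_i/(2+\gamma\beta_i)},\qquad u_i=\frac{v_i-\beta_i\eta}{2+\gamma\beta_i},\\
q_i=c+\gamma u_i+\eta,\qquad p_i=\frac{\alpha_i-\chi\Gamma_i'\hat\alpha_i}{2\beta_i}+\frac{q_i}2 .
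\end{gathered}\tag{3}
$$
*If these functions satisfy (a), they give the optimal policy.*

*Proof.* The formulas for $p_i$ and $q_i$ are (c) and (d). Substituting them into (b) gives the formula for $u_i$, and the formula for $\eta$ then gives (e). Lemma 1 applies. □

### 4.3 The Multiplicative Version

Now let $\hat\alpha_i=0$ and $\hat\beta_i=e$, where $e\ge\varepsilon$, $\|e\|=O(\varepsilon)$ and $\|\beta_i-1\|=O(\varepsilon)$. Define linear operators by
$$P_im=\frac{(\beta_i-e)\,m+e\cdot(m\circ\tau_i)}{2\beta_i+2\chi\Gamma_i'e},\qquad A_im=(\beta_i-e)P_im+\sigma_i'\cdot\big((eP_im)\circ\sigma_i\big).$$
Since $\tau_i\circ\sigma_i$ is the identity, we can write
$$A_im=a_i\,m+a_i^+\cdot(m\circ\tau_i)+a_i^-\cdot(m\circ\sigma_i).\tag{4}$$
For small $\varepsilon$ the coefficients satisfy
$$\|a_i-\tfrac12\|=O(\varepsilon),\qquad\|a_i^\pm\|=O(\varepsilon),\qquad a_i^+\ge\varepsilon/3,\qquad a_i^->0 .$$
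Put
$$R_i=(\mathrm{Id}+\gamma A_i)^{-1},\qquad W=\mathrm{Id}-A_1R_1-A_2R_2 .$$

**Lemma 2.** *Let $\varepsilon$ be small. Suppose that Lipschitz functions $(p^0,u^0,q^0)$ satisfy (b)–(d) with $\eta=0$, and put $b=u_1^0+u_2^0-K$. Then $W$ has operator norm at most $1/2$ for both $|\cdot|_\infty$ and $\|\cdot\|$. The equation*
$$\eta=(b+W\eta)^+\tag{5}$$
*has a unique bounded solution, which satisfies $\|\eta\|\le2\|b\|$ and $|\eta|_\infty\le2|b^+|_\infty$. If $(R_i\eta)(1)=0$ for both $i$, then (b)–(e) hold for*
$$p_i=p_i^0+P_iR_i\eta,\qquad u_i=u_i^0-A_iR_i\eta,\qquad q_i=q_i^0+R_i\eta .\tag{6}$$

*Proof.* The maps $\sigma_i$ and $\tau_i$ are $\Lambda$-Lipschitz, so (4) gives $A_i=\frac12\mathrm{Id}+O(\varepsilon)$ in both norms. Thus $\gamma A_i$ has norm at most $2/3$, and $R_i$ is given by its Neumann series. It follows that
$$W=\tfrac{\gamma}{2+\gamma}\,\mathrm{Id}+O(\varepsilon),$$
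which has norm at most $1/2$. The right side of (5) is therefore a contraction for $|\cdot|_\infty$. Its iterates from $0$ satisfy the two stated bounds, and so does their uniform limit.

If $m(1)=0$, adding $(P_im,-A_im,m)$ to $(p_i,u_i,q_i)$ preserves (b) and (c). It raises $q_i-f'(u_i)$ by $m+\gamma A_im$, which equals $\eta$ when $m=R_i\eta$. This gives (d). Finally, $K-u_1-u_2=\eta-(b+W\eta)$, so (e) is equivalent to (5). □

## 5 An Example with Affine Data

Like the numerical study in [1], our example has linear budgets and a forecast error that grows linearly:
$$
\begin{gathered}
\alpha_i=2,\qquad\beta_i=h_i=1,\qquad f=0,\qquad K(t)=2+\tfrac1{100}\big(t-\tfrac14\big),\\
\Gamma_1(t)=t/2,\qquad\Gamma_2(t)=2t/3,\qquad e(t)=\varepsilon(1+t/4).
\end{gathered}\tag{7}
$$

**Theorem 1.** *For every small $\varepsilon$, both optimal prices of the multiplicative instance (7) are nondifferentiable at every point of a dense subset of $[1/7,1/5]$. In the nominal and additive versions, the optimal policy consists of two affine pieces.*

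*Proof.* **The optimal policy.** Here $\sigma_1(t)=t/2$, $\sigma_2(t)=t/3$, $R_i=\mathrm{Id}$ and $W=O(\varepsilon)$. Let $q_i^0=0$, and let $r_i$ be the indicator of $[\sigma_i(1),1]$. Condition (c) gives
$$p_i^0(t)=\frac{2-e(t)\,\big[\tau_i(t)-t+\xi\Gamma_i'(1-t)\big]}{2+2\chi\Gamma_i'e(t)},$$
and (b) gives $u_i^0$. Both are $1+O(\varepsilon)$ in $\|\cdot\|$, and both are $C^1$ on $(0,1/3)$.

Hence $b+W\eta=(1/4-t)/100+O(\varepsilon)$ in $\|\cdot\|$. This function has slope at most $-1/200$ and a single zero $t^*=1/4+O(\varepsilon)$. So $\eta>0$ before $t^*$, and $\eta=0$ from $t^*$ on. In particular $\eta(1)=0$, and (6) satisfies (b)–(e).

We check (a). We have $\|\eta\|\le0.036$ and $\|p_i-1\|,\|u_i-1\|\le0.02$. Since $e'/e\in[1/5,1/4]$, it follows that $w_i'/w_i\in[0.17,0.28]$. If $\xi=1$, then
$$\big((\chi p_i+H_i)w_i\big)'\le(-0.98+2.02\cdot0.28)\,w_i<0 .$$
The other parts of (a) are immediate, so (6) is optimal.

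The same estimates verify (a) for the policy (3), where $w_i$ is $0$ or $e$. In (3), $\eta$ is the positive part of an affine function that changes sign near $1/4$. This proves the second assertion.

**An equation for the kinks.** Let $\mathcal O=\{2^j3^kt^*:j,k\in\mathbb Z\}\cap(0,1)$, and define
$$\Delta_\delta F(t)=\frac{F(t+\delta t)+F(t-\delta t)-2F(t)}{\delta}.$$
We use three elementary facts as $\delta\downarrow0$:

- $\Delta_\delta F(t)\to0$ if $F$ is differentiable at $t$;
- $\Delta_\delta$ commutes with linear changes of time;
- $\Delta_\delta(aF)-a\,\Delta_\delta F\to0$ if $a$ is $C^1$ and $F$ is Lipschitz.

Since $|\Delta_\delta\eta|\le2\|\eta\|$, a diagonal argument gives a sequence $\delta\downarrow0$ along which $\Delta_\delta\eta$ converges on $\mathcal O$ to a bounded function $\kappa$. We have $\kappa(t)=0$ for $t>t^*$, and $\kappa(t^*)\ge t^*/200$.

On $(0,t^*)$, equation (5) reads $(A_1+A_2)\eta=b$. On this interval $\tau_1(t)=2t$ and $\tau_2(t)=3t$, and $b$ and the coefficients in (4) are $C^1$. Applying $\Delta_\delta$ and passing to the limit gives, for $t\in\mathcal O$ with $t<t^*$,
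$$(a_1+a_2)\,\kappa(t)+a_1^+\kappa(2t)+a_2^+\kappa(3t)+a_1^-\kappa(t/2)+a_2^-\kappa(t/3)=0 .\tag{8}$$

**The kinks do not cancel.** Define $\bar\kappa(2^j3^kt^*)=(-1)^{j+k}\kappa(2^j3^kt^*)$, which is unambiguous by unique factorization. By (8), for $t<t^*$ the value $\bar\kappa(t)$ is a combination of its values at $2t,3t,t/2,t/3$. The weights are positive and sum to at most $1/2$. Therefore $\inf\bar\kappa\ge\min\{0,\frac12\inf\bar\kappa\}$, which gives $\bar\kappa\ge0$.

It follows that $\bar\kappa$ is positive at a point $t<t^*$ as soon as it is positive at one of these four neighbours. Every point of $\mathcal O$ below $t^*$ can be reached from $t^*$ by doing all divisions first and all multiplications afterwards. After its start, this path stays below $t^*$. Thus $\kappa\ne0$ throughout $\mathcal O\cap(0,t^*)$, and $\eta$ is nondifferentiable at all these points.

On $(t^*/2,t^*)$ both functions $\eta\circ\tau_i$ vanish, so $p_i-p_i^0$ equals $\eta$ times a positive $C^1$ function. This interval contains $[1/7,1/5]$. The set $\mathcal O$ is dense in it because $\log2/\log3$ is irrational. □

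## 6 Computational Lower Bounds

### 6.1 Choice of Parameters

Let $U_0=[1/2,3/4]$. A *transition map* is a piecewise rational $C^1$ bijection of $U_0$ that has positive derivative and is the identity near both endpoints. Take transition maps $g_0,g_1,\dots$, all but finitely many equal to the identity. Take a rational $\theta\in(0,1/4]$ with $\theta g_k'\le1/2$ for all $k$.

The disjoint intervals $U_k=\theta^kU_0$, $k\ge0$, are the *layers*, and $U$ is their union. The time $\theta^ks\in U_k$ has *position* $s$. Define the budgets through
$$\sigma_1(t)=\theta t,\qquad\sigma_2(\theta^ks)=\theta^{k+1}g_k(s)\ \text{ for } s\in U_0,\qquad\sigma_2(t)=\theta t\ \text{ for } t\notin U .$$
They are $\Lambda$-regular for some $\Lambda$, and $\sigma_i(1)=\theta$.

Let $r$ be $0$ up to $3\theta/4$, equal to $1$ from $5\theta/4$ on, and affine in between. We call $(3\theta/4,5\theta/4)$ the *ramp*. It does not meet $U$.

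The function $r$ is a scenario for both products. On the ramp, $\int_0^tr\le\theta/4\le t/2\le\Gamma_i(t)$. After the ramp, $\int_0^tr=t-\theta\le\Gamma_i(t)$.

Choose a small rational $\varepsilon$ and a rational $\gamma\in[0,1]$. Choose a piecewise affine $b$ with $\|b\|\le\varepsilon^2$ and $b\le0$ outside $U$. Set
$$
\begin{gathered}
e(t)=\varepsilon+\varepsilon^2\big(t-\tfrac\theta2r(t)\big),\qquad h_i=\sigma_i',\qquad f(u)=(1-\gamma)u+\gamma u^2/2,\\
K=2-b,\qquad\alpha_i=3X_i-2Y_i,\qquad\beta_i=X_i-Y_i,
\end{gathered}\tag{9}
$$
where
$$X_i=1-2e+2\sigma_i'\cdot(e\circ\sigma_i),\qquad Y_i=e\,\big[\min\{t,\theta\}-\sigma_i+r+\Gamma_i'(4\chi+\xi H_i)\big].$$

The functions $\alpha_i,\beta_i,h_i,K,e$ are positive, continuous and piecewise rational. Both $\|\alpha_i-3\|$ and $\|\beta_i-1\|$ are $O(\varepsilon)$. Also $e'=0$ on the ramp and $e'=\varepsilon^2$ almost everywhere else. For $\gamma>0$, the additive version satisfies Assumptions 1–4 of [1].

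**Lemma 3.** *The optimal policy of the multiplicative instance (9) is*
$$p_i=2+P_iR_i\eta,\qquad u_i=1-A_iR_i\eta,$$
*where $\eta$ solves (5). The functions $\eta$ and $R_i\eta$ vanish outside $U$. The nominal and additive versions are solved by (3).*

*Proof.* We have $H_i=\theta-\sigma_i$, so $H_i-H_i\circ\tau_i=\min\{t,\theta\}-\sigma_i$. Take $(p_i^0,u_i^0,q_i^0)=(2,1,1)$ and $r_i=r$. Conditions (b) and (c) then say that $\alpha_i-2\beta_i=X_i$ and $\alpha_i-3\beta_i=Y_i$, and both hold. Condition (d) holds with $\eta=0$ because $f'(1)=1$.

The maps $\sigma_i$ and $\tau_i$ send the complement of $U$ into itself. So $P_i,A_i,R_i,W$ preserve the property of vanishing outside $U$. The iteration for (5) also preserves it, because $b\le0$ outside $U$. Since $1\notin U$, Lemma 2 gives (b)–(e). It also shows that $(p_i,u_i,q_i)$ is within $O(\varepsilon^2)$ of $(2,1,1)$ in $\|\cdot\|$.

We check (a). On the ramp, $w_i=2e$ is constant. The function $r-\mathbf 1_{[\theta,1]}$ is supported there and has integral zero, so $\int rw_i=\int_\theta^1w_i$. Off the ramp, $w_i'=2\varepsilon^2+O(\varepsilon^3)>0$. If $\xi=1$, then
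$$\big((\chi p_i+H_i)w_i\big)'\le-\frac{\varepsilon}{2\Lambda}+O(\varepsilon^2)<0 .$$
The remaining inequalities hold with a fixed margin when $\varepsilon=0$, so they hold for small $\varepsilon$.

In the other two versions, the functions (3) are within $O(\varepsilon)$ of $(2,1,1)$ in $\|\cdot\|$, and $w_i$ is $0$ or $e$. The same checks give (a), and Proposition 1 applies. □

### 6.2 Exact Prices Are Undecidable

We use the following form of Conway's theorem [10]. There are an integer $L$ and positive rationals $c_0,\dots,c_{L-1}$ such that $\nu\mapsto c_{\nu\bmod L}\,\nu$ maps the positive integers into themselves, and the set of $\nu$ whose orbit contains $1$ is undecidable.

Let $V=(0.6,0.7)$.

**Lemma 4.** *There are disjoint compact intervals $J_1=\{s_H\},J_2,\dots,J_n\subset V$ with rational endpoints, a map $F:J_2\cup\dots\cup J_n\to V$, and a computable sequence of rationals $s_\nu\in V$, with these properties.*

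- *On each $J_j$ with $j\ge2$, the map $F$ is a rational function with rational coefficients and positive derivative.*
- *The orbit of $s_\nu$ either reaches $s_H$ or stays in $J_2\cup\dots\cup J_n$ forever.*
- *It is undecidable, given $\nu$, which of the two cases occurs.*

*Proof.* Take $L+1$ copies of $[0,B]$, where $B=\max\{2,1/c_0,\dots,1/c_{L-1}\}$. Label them by $*$ and by the residues $l$ modulo $L$. Define $F$ by
$$
\begin{aligned}
(*,x)&\mapsto\big(1,\ x/(1-x^2)\big), && 0\le x\le1/2,\\
(l,x)&\mapsto\big(l+1,\ x/(1-x)\big), && 0\le x\le2/3,\\
(l,x)&\mapsto\big(*,\ (1-1/x)/c_l\big), && 1\le x\le2 .
\end{aligned}
$$
Put $s_\nu=(*,1/\nu)$ and $s_H=(*,1)$.

Let $\nu\ge2$. The first rule produces $1/x=\nu-1/\nu$, so the fractional part keeps a record of $\nu$. The second rule subtracts $1$ from $1/x$, and it applies exactly $\nu-1$ times. The label is then $\nu\bmod L$, and $1/x=1-1/\nu$. The third rule leads to $s_{\nu'}$ with $\nu'=c_{\nu\bmod L}\,\nu$.

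Thus $F$ simulates Conway's map. It remains to place the copies disjointly in $V$ by increasing affine maps with rational coefficients. □

**Theorem 2.** *There are budgets $\Gamma_1,\Gamma_2$ with the following property. For every small rational $\varepsilon$, some multiplicative instance (9) with these budgets and with $f(u)=u^2/2$ has an optimal price $p_1$ for which*
$$\{t\in\mathbb Q\cap[0,1]:\ p_1(t)>2\}$$
*is undecidable.*

*Proof.* **The instance.** For $j\ge2$, extend $F|_{J_j}$ to a transition map $G_j$ that is the identity outside $V$. To do so, choose on each of the two remaining parts of $V$ a positive piecewise affine derivative with the required end values and integral. Let $G_1$ be the identity. Let $S$ be a transition map with $S(s)\ge s$ and $S(0.6)=0.7$. Put
$$g_{4j-2}=G_j,\qquad g_{4j}=S\qquad(j=1,\dots,n),$$
and let all other $g_k$ be the identity. Choose $\theta$ as in Section 6.1, and take $\gamma=1$.

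Enlarge the intervals $J_j$ slightly to disjoint compact intervals $\tilde J_j\subset V$ that contain them in their interiors. Define
$$Z=\bigcup_j\big(\theta^{4j-2}J_j\cup\theta^{4j}G_j(J_j)\big),$$
and define $\tilde Z$ in the same way from the $\tilde J_j$. We call the points of $\tilde Z$ *nodes*. All nodes lie in even layers.

Choose a piecewise affine $b$ with values in $[-\lambda,\lambda]$ such that

- $b=-\lambda$ outside $\tilde Z$, and $b\ge0$ on $Z$;
- $b\le0$ outside $\theta^2\tilde J_1$, and $b(\theta^2s_H)=\lambda$.

Scale $b$ and $\lambda>0$ so that $\|b\|\le\varepsilon^2$. Lemma 2 gives $|W\eta|_\infty\le\lambda$, so by (5) the function $\eta$ vanishes outside $\tilde Z$.

**Positivity on even layers.** An *$i$-chain* is a sequence $s,\sigma_i(s),\sigma_i(\sigma_i(s)),\dots$ with $s\in U_0$. It has one point in each layer, and every point of $U$ lies on exactly one $i$-chain.

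Consider bounded functions that vanish outside $U$. Write $\mathrm{Id}+A_i=D+N$, where $D$ is multiplication by $1+a_i$. By (4), the operator $N$ links consecutive points of each $i$-chain with positive weights. The series
$$R_i=\sum_{k\ge0}(-D^{-1}N)^kD^{-1}$$
converges absolutely. Therefore $(R_im)(t)=\sum_{t'}R_i(t,t')\,m(t')$, summed over the $i$-chain through $t$.

Every walk along a chain between two even layers has even length. Hence $R_i(t,t')>0$ when $t$ and $t'$ both lie in even layers. Also $R_i(t,t)\ge1/(1+a_i(t))>1/2$.

Since $\gamma=1$, we have $W=R_1+R_2-\mathrm{Id}$. Write $t\sim t'$ if the nodes $t$ and $t'$ lie on a common 1-chain or 2-chain. For every node $t$ we obtain
$$\eta(t)=\Big(b(t)+\sum_{t'\sim t}W(t,t')\,\eta(t')\Big)^+,\qquad W(t,t')>0,\qquad\sum_{t'\sim t}W(t,t')\le\tfrac12 .\tag{10}$$
The last bound follows by applying $W$ to the indicator of $\tilde Z$.

The chain through a time $s\in U_0$ starts at $s$, and $\tau_1(s)=1$. So Lemma 3 shows that $p_1(s)-2$ is a positive multiple of $(R_1\eta)(s)$. Positions are constant along 1-chains, and we conclude that
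$$p_1(s)>2\iff\eta>0\text{ at some node with position } s .\tag{11}$$

**Nodes on a 2-chain.** Suppose that a 2-chain has a node in layer $4j-2$ or $4j$. It then has nodes in both layers, with positions $s\in\tilde J_j$ and $G_j(s)$. Next $S$ moves its position above $0.7$, and no later transition map lowers it. So the chain has no later nodes. Applying this to the first node of a chain shows that every 2-chain contains either no node or exactly one such pair.

**Orbits that reach $s_H$.** Let $x_0=s_\nu,x_1,\dots,x_l=s_H$ be the orbit, with $x_k\in J_{j_k}$. For $k<l$,
$$\theta^{4j_k-2}x_k\ \sim\ \theta^{4j_k}x_{k+1}\ \sim\ \theta^{4j_{k+1}-2}x_{k+1}.$$
These nodes form a path in $Z$, where $b\ge0$. The path ends at $\theta^2s_H$, where $\eta\ge\lambda$. By (10), $\eta$ is positive along the whole path. So $p_1(s_\nu)>2$ by (11).

**Orbits that do not reach $s_H$.** Let $\tilde F$ be the partial map equal to $G_j$ on each $\tilde J_j$. Call a position *live* if its forward orbit under $\tilde F$, starting point included, meets $\tilde J_1$. A point $s\in\tilde J_j$ is live exactly when $G_j(s)$ is. Hence the set $Z'$ of nodes whose position is not live is closed under $\sim$.

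On $Z'$ we have $b\le0$. So (10) gives $\sup_{Z'}\eta\le\frac12\sup_{Z'}\eta$, and $\eta=0$ on $Z'$. If the orbit of $s_\nu$ does not reach $s_H$, it stays in $J_2\cup\dots\cup J_n$, and $s_\nu$ is not live. By (11), $p_1(s_\nu)>2$ fails.

Thus $p_1(s_\nu)>2$ exactly when the orbit of $s_\nu$ reaches $s_H$. Lemma 4 completes the proof. □

### 6.3 Computing to High Precision

Fix a rational $\varepsilon$ that is small for $\Lambda=8$. Let $\mathcal C$ be the class of multiplicative instances (9) with $\theta=1/4$, 8-regular budgets, piecewise quadratic maps $g_k$, and $\gamma>0$. Their production costs are strictly convex and their data are piecewise polynomial of bounded degree. An instance is given by its breakpoints and coefficients in binary.

**Theorem 3.** *Given an instance in $\mathcal C$, a rational time $t$ and an integer $\ell$ in unary, it is PSPACE-hard under polynomial-time Turing reductions to compute $p_1(t)$ within $2^{-\ell}$. The same holds for the optimal value. Both tasks can be carried out in polynomial space.*

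*Proof.* **The game.** In a subset-sum game, a universal and an existential player make an even number $n$ of alternating moves, the universal player first. Each move picks one of two given integers. The existential player wins if the picks sum to a given target. Deciding the winner is PSPACE-complete [11, Lemma 2 of the arXiv version].

By shifting the target, we may assume that the options are $0$ and $d_k\in\mathbb Z$ when $k$ moves remain. Let $y_0$ be the target. For integers $y$, define
$$x_0(y)=[\,y=0\,],\qquad x_k(y)=\neg\big(x_{k-1}(y)\vee x_{k-1}(y-d_k)\big).$$
Then $x_k(y)$ says that the player to move loses when $k$ moves and the target $y$ remain. The existential player wins the game exactly when $x_n(y_0)$ is true.

**The instance.** Fix a piecewise quadratic $C^1$ function $\zeta$ on $U_0$ that equals $1$ on $[0.6,0.65]$ and $0$ near the endpoints. Put
$$B=1+|y_0|+\sum_k|d_k|,\qquad\lambda=\frac{\lambda_0}{4^nB},\qquad t_k(y)=4^{-k}\big(\tfrac58+\lambda y\big).$$
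Let $g_{k-1}(s)=s+\lambda d_k\zeta(s)$ for $1\le k\le n$, and let all later maps be the identity.

For a small absolute rational constant $\lambda_0$, the budgets are 8-regular, because $\sigma_2'-1/4$ and its Lipschitz constant are at most a fixed multiple of $\lambda_0$. Moreover, for $|y|\le B$ and $1\le k\le n$,
$$\tau_1(t_k(y))=t_{k-1}(y),\qquad\tau_2(t_k(y))=t_{k-1}(y-d_k).$$

Let $\mu_k=\varepsilon^{2k+2}\lambda4^{-n}/5$. Choose a piecewise affine $b$ that vanishes outside $U_0\cup\dots\cup U_n$, satisfies $0\le b\le\mu_k$ on $U_k$, and has these values:

- in layer $0$, $b(t_0(y))$ equals $\mu_0$ for $|y|\le1/4$ and $0$ for $|y|\ge1/2$;
- in layers $0<k<n$, $b(t_k(y))=\mu_k$ for $|y|\le B$;
- in layer $n$, $b(t_n(y))=\mu_n(1-4|y-y_0|)^+$.

Slopes of size at most $4^{n+1}\mu_0/\lambda$ suffice, so we can arrange $\|b\|\le\varepsilon^2$. The instance is computable in polynomial time. We first analyse it with $\gamma=0$.

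**The capacity constraint evaluates the game.** With $\gamma=0$, equation (5) says that $\eta\ge0$ and $(A_1+A_2)\eta\ge b$, with equality where $\eta>0$. All coefficients in (4) are positive, and $\frac12\le a_1+a_2\le\frac32$. It follows that $\eta\le2b$. For $t\in U_k$ we obtain two rules.

(i) If $b(t)=\mu_k$ and $\eta(\tau_1(t))=\eta(\tau_2(t))=0$, then $\frac32\eta(t)\ge\mu_k-O(\varepsilon)\mu_{k+1}$. Hence $\eta(t)\ge\mu_k/2$.

(ii) If $k\ge1$ and $\eta(\tau_i(t))\ge\mu_{k-1}/2$ for some $i$, then $((A_1+A_2)\eta)(t)\ge\varepsilon\mu_{k-1}/6>\mu_k\ge b(t)$. Hence $\eta(t)=0$.

Let $0\le k<n$ and $|\rho|\le1/4$, and let $y$ be an integer with $|y-y_0|\le\sum_{l>k}|d_l|$. We claim that $\eta(t_k(y+\rho))$ is at least $\mu_k/2$ if $x_k(y)$ is true, and is $0$ otherwise. For $k=0$ this follows from (i) and $\eta\le2b$, since $\tau_i=1$ on $U_0$ and $\eta(1)=0$. Rules (i) and (ii) give the inductive step.

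Apply the rules once more in layer $n$. If $x_n(y_0)$ is true, then $\eta(t_n(y_0))\ge\mu_n/2$. If it is false, then $\eta=0$ throughout $U_n$.

Now put $\bar t=t_{n+1}(y_0)$ and $\omega=\varepsilon\mu_n/6$. Since $\eta(\bar t)=0$, Lemma 3 gives
$$p_1(\bar t)\ge2+\omega\ \text{ if } x_n(y_0)\text{ is true},\qquad p_1(\bar t)=2\ \text{ otherwise}.\tag{12}$$

**The optimal value.** Form a second instance by setting $b$ to zero on $U_n$. If $x_n(y_0)$ is false, the same $\eta$ solves (5) for both instances, so their optimal values agree.

Suppose that $x_n(y_0)$ is true. In the second instance the solution of (5) vanishes on $U_n\cup U_{n+1}$, so its optimal price $\tilde p_1$ satisfies $\tilde p_1(\bar t)=2$. The optimal policy of the first instance is feasible for the second, which has at least as much capacity. The function $p_1-\tilde p_1$ is 1-Lipschitz. By Lemma 1, the two optimal values differ by at least
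$$\int_0^1\beta_1(p_1-\tilde p_1)^2\ge\omega^3/6 .\tag{13}$$

**Strictly convex costs.** In (9), only $f$ depends on $\gamma$. Raising $\gamma$ from $0$ changes $f$ by $O(\gamma)$ on the feasible production rates, so it changes the optimal value by $O(\gamma)$. It also changes $R_i$ and $W$ by $O(\gamma)$ in the supremum operator norm. Since (5) is a contraction, $\eta$ and $p_1$ change uniformly by $O(\gamma)$.

Take $\gamma$ to be a small constant multiple of $\omega^3$. Both instances then lie in $\mathcal C$, and at least half of each gap in (12) and (13) remains. Since $\log(1/\omega)$ is polynomial in the size of the game, both hardness claims follow.

**Polynomial space.** Iterate (5) $O(\ell)$ times from $0$, replacing each $R_i$ by $O(\ell)$ terms of its Neumann series. This gives $p_i(t)$ and $u_i(t)$ within $2^{-\ell-1}$ as expression trees of depth $O(\ell^2)$ and bounded fan-in.

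These trees evaluate the data at times obtained from $t$ by $O(\ell^2)$ applications of $\sigma_i$ and $\tau_i$. The maps $\tau_i$ can be computed by bisection. Each operation magnifies errors by at most a constant factor, so $O(\ell^2)$ working digits suffice. Depth-first evaluation therefore uses polynomial space.

Finally, the optimal value is the integral of
$$\sum_i\big[p_i(\alpha_i-\beta_ip_i)-f(u_i)-H_i(u_i-\alpha_i+\beta_ip_i)-\Gamma_i'w_i(\chi p_i+\xi H_i)\big].$$
This function has Lipschitz constant $O(1)$. A Riemann sum with $2^{\ell+O(1)}$ terms is thus accurate enough, and it can be accumulated in polynomial space. □

## 7 Conclusion

The equal complexity of the robust and nominal problems in [1] depends on the demand error being independent of the price. In that case the delay created by the budget acts only on known data. With an uncertain slope it acts on the decisions, and two products sharing one capacity are enough to produce dense kinks, undecidable price comparisons and PSPACE-hardness.

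These bounds concern exact and high-precision solutions. They do not exclude methods, such as time discretization, whose running time is polynomial in the reciprocal of the error. The instances of Section 6 are specially constructed, and the simple example of Section 5 has zero production cost. We do not know whether a single product can be hard, or whether Theorem 2 holds with linear budgets.

## References

[1] E. Adida and G. Perakis. A Robust Optimization Approach to Dynamic Pricing and Inventory Control with no Backorders. *Mathematical Programming*, 107:97–129, 2006.

[2] E. Adida and G. Perakis. A Nonlinear Continuous Time Optimal Control Model of Dynamic Pricing and Inventory Control with no Backorders. *Naval Research Logistics*, 54:767–795, 2007.

[3] E. Adida and G. Perakis. Dynamic Pricing and Inventory Control: Uncertainty and Competition. *Operations Research*, 58:289–302, 2010.

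[4] A. Bellen and M. Zennaro. *Numerical Methods for Delay Differential Equations*. Oxford University Press, 2003.

[5] R. Ben-Gigi, E. Shindin and S. Shtern. Partially Adaptive Robust Optimization for Uncertain Fluid Processing Networks. arXiv:2610.25513, 2026.

[6] D. Bertsimas, E. Nasrabadi and I. C. Paschalidis. Robust Fluid Processing Networks. *IEEE Transactions on Automatic Control*, 60:715–728, 2015.

[7] D. Bertsimas and M. Sim. The Price of Robustness. *Operations Research*, 52:35–53, 2004.

[8] D. Bertsimas and A. Thiele. A Robust Optimization Approach to Inventory Theory. *Operations Research*, 54:150–168, 2006.

[9] T. Bläsius, A. Feilhauer and J. Westenfelder. Dynamic Flows with Time-Dependent Capacities. arXiv:2302.07657, 2023.

[10] J. H. Conway. Unpredictable Iterations. *Proceedings of the 1972 Number Theory Conference*, University of Colorado, Boulder, 49–52, 1972.

[11] J. Fearnley and M. Jurdziński. Reachability in Two-Clock Timed Automata is PSPACE-complete. *Information and Computation*, 243:26–36, 2015. arXiv:1302.3109.

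[12] A. Ghate. Robust Continuous Linear Programs. *Optimization Letters*, 14:1627–1642, 2020.

[13] C. Gottschalk, A. Koster, F. Liers, B. Peis, D. Schmand and A. Wierz. Robust Flows over Time: Models and Complexity Results. arXiv:1608.06520, 2016.

[14] B. Klinz and G. J. Woeginger. Minimum-Cost Dynamic Flows: The Series-Parallel Case. *Networks*, 43:153–162, 2004.

[15] O. Kurganskyy, I. Potapov and F. Sancho-Caparrini. Reachability Problems in Low-Dimensional Iterative Maps. *International Journal of Foundations of Computer Science*, 19:935–951, 2008.

[16] M. Poss, J. Kurtz, M. Goerigk and D. Henke. The Complexity Landscape of Robust (Integer) Linear Programming. arXiv:2608.21574, 2026.

[17] M. C. Pullan. Forms of Optimal Solutions for Separated Continuous Linear Programs. *SIAM Journal on Control and Optimization*, 33:1952–1977, 1995.

[18] S. Travers. The Complexity of Membership Problems for Circuits over Sets of Integers. *Theoretical Computer Science*, 369:211–229, 2006.
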